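# Adversarial Training Lower Bounds without Truncation: What Sinkhorn Computes at Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the multiclass adversarial risk can be computed by truncating a multimarginal optimal transport problem at an interaction order $L$ and adding entropy with weight $\eta$. The existing accuracy guarantee lets $\eta$ shrink with the number $N$ of data points, while experiments keep it fixed. We ask what is computed at fixed $\eta$, and whether truncation is then needed. We show that the entropy truncates and subsamples by itself. For every data set, the orders used by the entropic attack obey a sharp Poisson bound with mean about $1/\eta$. Its risk is within a factor $3$ of the expected optimal risk of a random sample of $e^{1/\eta}$ points. Using this structure, we solve the untruncated entropic problem with $Ne^{1/\eta}$ validity tests, up to factors polynomial in $1/\eta$, $\log N$ and the inverse accuracy. This count does not depend on the number of classes, and it is optimal up to those factors when $e^{1/\eta}\le N/4$.

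## 1. Introduction

The smallest risk that any classifier can achieve against an adversary with budget $\varepsilon$ is a benchmark for adversarial training. For $N$ data points in $K$ classes, it is the value of a linear program (LP), or equivalently of a stratified multimarginal optimal transport (MOT) problem [GJK23, D+23]. The program has one variable for each *valid interaction*, a set of differently labeled points that the adversary can move to one location. The number of these sets can be exponential in $K$.

García Trillos, Jacobs, Kim and Werenski [GJKW24] make two approximations. They discard interactions of more than $L$ points, and they add entropy with weight $\eta$ so that a Sinkhorn iteration applies. Their accuracy guarantee needs $\eta$ of order at most $1/(L\log N)$. Their experiments do not scale $\eta$ with $N$, and include values between $0.1$ and $1$. This leads to our question.

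> *What does the stratified entropic problem compute when $\eta$ is fixed, and does it still need to be truncated?*

The answer is governed by the single number $\lambda=e^{1/\eta}$. The entropic attack is a Gibbs measure on a family of sets that is closed under taking subsets. The marginal constraints force its partition function to be at most $1+\lambda$. Such a measure can rarely use sets of many more than $\log\lambda$ points, and about $\lambda$ samples suffice to explore it.

The work nearest to ours is [GJKW24]. Its Sinkhorn method needs a list of up to $N^L$ interactions. Its bound on the number of iterations needed to reach marginal error $\delta$ is at least of order $K^2L(\eta^{-1}+\log N)/\delta$, and it asks for a parallel version. Penka [P24] avoids truncation by a genetic search, which has no guarantee of reaching the optimum. Solvers for general MOT costs [LHCJ22, A+26] take time exponential in the number of marginals. Polynomial-time or parallel Sinkhorn methods are known for graphical or low-rank costs [AB23, F+24], but we assume no such structure. Parallel solvers for positive LPs [LN93] need the list of interactions.

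On the statistical side, Kim and Kwon [KK26] obtain sample complexity bounds for regular attack costs, and set aside the $0$–$\infty$ cost used here as too singular. Rigollet and Stromme [RS22] prove dimension-free rates for entropic transport with two marginals and bounded cost. Entropic transport with a variable number of marginals also appears in the grand-canonical theory of [DLN22].

### 1.1. Our contributions

None of the following bounds depends on the dimension, and none assumes that the classes are separated.

- We find the exact worst case for the share of the data that the entropic attack places above any given order. It is a Poisson tail (Theorem 3.1).
- We show that the entropic risk is within a factor $3$ of the expected unregularized risk of a subsample of size $\lambda$ (Theorem 3.2). A slightly larger subsample determines it to any fixed accuracy (Theorem 3.3).
- We give a scaling iteration that updates all potentials in parallel. For $\eta\le1$ it stops after $O(\min\{L,\eta^{-1}\}/(\eta\delta))$ rounds, whatever $K$ and $N$ are (Theorem 3.4).
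- We implement it without listing the interactions, using a number of validity tests nearly linear in $N\lambda$, and prove a matching lower bound (Theorems 3.5 and 3.6).

### 1.2. Outline

Section 2 sets up the problem. Section 3 gives the algorithms and states the theorems. Section 4 contains examples, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Basic concepts and notation

Let $\mathcal X$ be a normed space and $\mathcal Y=\{1,\dots,K\}$. Let $\mu$ be a probability measure on $\mathcal X\times\mathcal Y$ with support $V$, where $|V|=N$. A nonempty set $A\subseteq V$ is a *valid interaction* if its labels are distinct and its features lie in one closed ball of radius $\varepsilon$.

Write $\mathcal I_L$ for the valid interactions with at most $L$ points. We fix $1\le L\le K$, so that $L=K$ means no truncation. Our upper bounds use only that $\mathcal I_L$ contains all singletons and that $\mathcal I_L\cup\{\emptyset\}$ is closed under taking subsets.

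A *validity test* decides whether a given set belongs to $\mathcal I_L$. For the $\ell^\infty$ norm this is a coordinatewise comparison. For the $\ell^2$ norm it is a smallest enclosing ball computation.

For $\pi\in[0,\infty)^{\mathcal I_L}$ put
$$\|\pi\|=\sum_A\pi_A,\qquad P_v\pi=\sum_{A\ni v}\pi_A,\qquad \mathcal R(\pi)=\sum_A(|A|-1)\pi_A .$$
We call $\pi$ a *plan* for a nonnegative measure $\nu$ on $V$ if $P_v\pi=\nu_v$ for all $v$. In that case $\mathcal R(\pi)=\|\nu\|-\|\pi\|$.

### 2.2. Adversarial training

A plan describes the attack that moves mass $\pi_A$ from each point of $A$ to a common location. Define
$$R_L(\nu)=\max\{\mathcal R(\pi):\pi\text{ is a plan for }\nu\}.$$
By [GJK23] and [GJKW24, Sections 2.3 and 3.2], $R_K(\mu)$ is the optimal adversarial $0$–$1$ risk over all Borel probabilistic classifiers, and $R_L(\mu)\le R_K(\mu)$ is the truncated LP bound. This identification is not used in the proofs.

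### 2.3. The entropic problem

Fix $\eta>0$ and set
$$\lambda=e^{1/\eta},\qquad \ell=\log(1+\lambda),\qquad \Lambda=1+2\ell .$$
Thus $\log2<\ell\le\eta^{-1}+\log 2$. The entropic problem of [GJKW24, Section 3.3] is to minimize
$$F(\pi)=\sum_{A\in\mathcal I_L}\big(\pi_A+\eta\,\pi_A(\log\pi_A-1)\big)\tag{2.1}$$
over plans for $\mu$. Let $\pi^L$ be its unique minimizer. The *entropic risk* is
$$S_L(\mu)=\mathcal R(\pi^L)\le R_L(\mu).$$

For $a\in[0,\infty)^V$ write $a^A=\prod_{v\in A}a_v$ and $\pi(a)_A=a^A/\lambda$. The potentials of [GJKW24] are $\eta\log a_v$. For $B\in\mathcal I_L\cup\{\emptyset\}$ define
$$\operatorname{lk}(B)=\{C\subseteq V\setminus B:\ B\cup C\in\mathcal I_L\cup\{\emptyset\}\},\qquad Z_B(a)=\sum_{C\in\operatorname{lk}(B)}a^C .$$
We abbreviate $Z=Z_\emptyset$ and $Z_v=Z_{\{v\}}$. If $B\subseteq B'$, then $\operatorname{lk}(B')\subseteq\operatorname{lk}(B)$. Hence
$$1\le Z_{B'}\le Z_B,\qquad P_v\pi(a)=\frac{a_vZ_v(a)}{\lambda},\qquad \|\pi(a)\|=\frac{Z(a)-1}{\lambda}.\tag{2.2}$$
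The *marginal error* of $a$ is $E(a)=\sum_v|P_v\pi(a)-\mu_v|$. This is the stopping criterion of [GJKW24].

Write $a_v=\lambda\mu_ve^{\theta_v}$. The dual objective and its gradient are
$$G(\theta)=\|\pi(a)\|-\sum_v\mu_v\theta_v,\qquad \partial_vG=P_v\pi(a)-\mu_v .$$
The function $G$ is convex and at least $\sum_v\mu_v(e^{\theta_v}-\theta_v)$, so it has a minimizer $\theta^*$. The corresponding $\pi(a^*)$ is a plan that satisfies the Lagrange conditions for (2.1). It therefore equals $\pi^L$.

Put $u_v=e^{\theta_v^*}$. By (2.2),
$$u_v=\frac1{Z_v(a^*)},\qquad \pi^L_{\{v\}}=\mu_vu_v,\qquad 1\le Z_v(a^*)\le Z(a^*)\le1+\lambda\|\mu\| .\tag{2.3}$$
In particular $\theta^*\in[-\ell,0]^V$. These definitions and (2.3) apply to any finite nonnegative measure after restriction to its support, with $S_L(0)=0$.

## 3. Algorithms

A scaling iteration needs the $N$ numbers $Z_v(a)$. We first estimate them without listing $\mathcal I_L$. We then give an iteration that tolerates the estimation error and keeps $Z(a)$ small.

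### 3.1. Sampling interactions

The estimator grows a random tree whose nodes are labeled by sets. It is in the spirit of Knuth's estimator for the size of a search tree [K75].

> **Algorithm 1 (branching estimator).** Input: $a$.
>
> Start with one node labeled $\emptyset$, and with counters $U=0$ and $U_v=0$ for $v\in V$. Process each node once. To process a node labeled $B$:
>
> 1. Increase $U$ by one.
> 2. For each $v\notin B$ with $B\cup\{v\}\in\mathcal I_L$, increase $U_v$ by one, and create an independent $\operatorname{Poisson}\big(a_v/(|B|+1)\big)$ number of children labeled $B\cup\{v\}$.
>
> Output: $U$ and $(U_v)_{v\in V}$.

Each node costs at most $N$ validity tests. Lemma A.6 shows that the expected number of nodes is $Z(a)$. It also shows that $U$ and $U_v$ are unbiased for $Z(a)$ and $Z_v(a)$, with relative variance at most $\log Z(a)$.

### 3.2. A parallel scaling iteration

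> **Algorithm 2.** Input: $\mu$, $\eta$, $L$ and $\delta\in(0,1]$.
>
> Set $\kappa=\min\{L,\Lambda\}$, $\gamma=1/(4\kappa)$, and $\theta_v=-\ell$ for all $v$. Repeat:
>
> 1. Put $a_v=\lambda\mu_ve^{\theta_v}$. Obtain estimates $\widehat Z,\widehat Z_v$ of $Z(a),Z_v(a)$. Project each $\widehat Z_v$ onto $[1,e^{2\ell}]$ and put $\widehat c_v=e^{\theta_v}\widehat Z_v$.
> 2. If $\sum_v\mu_v|\widehat c_v-1|\le0.7\,\delta$, output $a$ and $\widehat S=1-(\widehat Z-1)/\lambda$, and stop.
> 3. For all $v$ at once, add $\gamma\,\dfrac{1-\widehat c_v}{1+\widehat c_v}$ to $\theta_v$.

The usual safe step size for a simultaneous update is of order $1/L$. The Poisson bound on interaction orders allows a step of order $1/\Lambda$, however large $L$ is.

### 3.3. Theoretical results on the entropic attack

Let $\omega>0$ solve $\omega e^\omega=\lambda$, and put
$$\tau_j=\mathbb P(\operatorname{Poisson}(\omega)\ge j).$$
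For $\eta\le1$ we have $\omega\le1/\eta$. The share of the data that a plan places in interactions of order $k$ is $k\sum_{|A|=k}\pi_A$. This is the quantity plotted for LP solutions in [GJKW24, Section 4.2].

**Theorem 3.1 (entropy truncates).** *For every data set, every $L$ and every $j\ge1$,*
$$\sum_{|A|>j}|A|\,\pi^L_A\le\tau_j .\tag{3.1}$$
*For every $\eta$ and $j$, the supremum of the left side over all $K$, $L$ and data sets equals $\tau_j$. Moreover,*
$$|S_L(\mu)-S_K(\mu)|\le\|\pi^L-\pi^K\|_1\le2\sqrt{(1+\ell)\tau_L}.\tag{3.2}$$

Next, draw a $\operatorname{Poisson}(t)$ number of independent points $X_i$ from $\mu$, and let $\widehat\mu_t=t^{-1}\sum_i\delta_{X_i}$. By homogeneity, $\mathbb E R_L(\widehat\mu_t)$ is also the expected LP bound of the ordinary empirical measure of $1+\operatorname{Poisson}(t)$ draws.

**Theorem 3.2 (entropy subsamples).** *For every data set, every $L$ and every $s\ge1$,*
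$$\Big(1-\frac{4+3\log s}{6s}\Big)S_L(\mu)\le\mathbb E R_L(\widehat\mu_{s\lambda})\le(2+s)\,S_L(\mu).$$
*In particular,*
$$\tfrac13\,S_L(\mu)\le\mathbb E R_L\big(\widehat\mu_{e^{1/\eta}}\big)\le3\,S_L(\mu).$$

There is no additive error, so the comparison remains informative for very small risks. However large the data set is, an LP on a fixed multiple of $e^{1/\eta}$ random points recovers in expectation at least $99\%$ of its entropic risk.

**Theorem 3.3 (sample complexity).** *For every data set, every $L$ and every $t\ge\lambda$,*
$$\mathbb E\,|S_L(\widehat\mu_t)-S_L(\mu)|\le6(1+\ell)\sqrt{\lambda/t}.$$

### 3.4. Theoretical results on the algorithms

Call an estimate *accurate* if its relative error is at most $\delta/10$.

**Theorem 3.4.** *If all estimates are accurate, Algorithm 2 stops within $2+128\,\kappa\Lambda/\delta$ rounds. In every round $Z(a)\le1+\lambda(1+\ell)$. The output satisfies*
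$$E(a)\le\delta,\qquad\|\pi(a)-\pi^L\|_1\le4\sqrt{\ell\delta},\qquad|\widehat S-S_L(\mu)|\le4\sqrt{\ell\delta},\qquad \widehat S-2\delta\le R_L(\mu).$$

If $\mathcal I_L$ has been listed, exact values can be used. Each round then consists of two sparse matrix–vector products and entrywise operations. This gives a parallel method of the kind requested in [GJKW24, Section 5]. The next theorem removes the list.

**Theorem 3.5 (truncation is unnecessary).** *For every $L$, including $L=K$, the estimates can be formed from independent runs of Algorithm 1 so that the following holds with probability at least $9/10$. All conclusions of Theorem 3.4 are satisfied, and the total number of validity tests, Poisson draws and arithmetic operations is*
$$O\Big(N\,e^{1/\eta}\,\frac{\Lambda^4}{\delta^3}\,\log\frac{N\Lambda}{\delta}\Big).$$
*The implied constant is absolute.*

**Theorem 3.6 (optimality).** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $\lambda\le N/4$. Consider a randomized algorithm that knows the labels and masses, accesses the features only through at most $N\lambda/48$ validity tests, and outputs $a\in[0,\infty)^V$. Then on some data set with $N$ points, $K=L=2$ and the $\ell^\infty$ norm, it achieves $E(a)\le10^{-4}$ with probability less than $1/2$.*

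If only the value is wanted, the dependence on $N$ disappears.

**Corollary 3.7.** *Let $\eta\le1$ and $\zeta\in(0,1)$. From independent draws from $\mu$, one can estimate $S_K(\mu)$ to within $\zeta$, with probability at least $4/5$, using $e^{2/\eta}\operatorname{poly}(1/\eta,1/\zeta)$ validity tests and operations.*

**Remark 3.8.** Theorem 3.5 is meant for moderate $\eta$. At $\eta=0.01$ the factor $e^{1/\eta}$ is prohibitive, and one should use Theorem 3.4 with a list. In particular, we do not claim a fast algorithm for the unregularized problem.

## 4. Examples

### 4.1. The size of the parameters

Summing $1-1/k$ against the shares in (3.1) gives a ceiling valid for every data set and every budget:
$$S_L(\mu)\le1-\mathbb E\frac1{1+\operatorname{Poisson}(\omega)}=1-\frac{1-e^{-\omega}}\omega .$$
The table gives rounded values over the range of $\eta$ explored in [GJKW24, Section 4.3].

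| $\eta$ | effective sample size $\lambda$ | Poisson mean $\omega$ | ceiling on $S_L$ |
|---|---|---|---|
| 1 | 2.7 | 1 | 0.368 |
| 0.5 | 7.4 | 1.56 | 0.493 |
| 0.2 | 148 | 3.69 | 0.736 |
| 0.1 | 22026 | 7.93 | 0.874 |

### 4.2. Two-class data with prescribed interactions

Every bipartite graph is the graph of valid pairs of a two-class data set in $\ell^\infty$ with $\varepsilon=1$. Introduce one coordinate for each nonadjacent pair $v,w$ from opposite classes. Set it to $2$ at $v$, to $-2$ at $w$, and to $0$ elsewhere. Append indicator coordinates to make the points distinct. Adjacent pairs are then at distance at most $2$, and nonadjacent pairs from opposite classes are at distance $4$.

### 4.3. A constant factor is unavoidable in Theorem 3.2

Let $q=k^2$ and $\lambda=4qk$. Take $4q$ equally weighted points $v_i,w_i,v_i',w_i'$, with valid pairs $v_iw_i$, $v_i'w_i'$ and $w_iw_j'$ for all $i,j\le q$. By symmetry and uniqueness, $a^*$ takes one value $\alpha$ on the $v_i,v_i'$ and one value $\beta$ on the $w_i,w_i'$. These satisfy
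$$\alpha(1+\beta)=k,\qquad\beta(1+\alpha+q\beta)=k .$$
Hence $\alpha\le k$ and $q\beta^2\le k$, and as $k\to\infty$,
$$S_2=\frac{2q\alpha\beta+q^2\beta^2}{4qk}\le\frac14+o(1).$$
If the pairs $w_iw_j'$ are removed, then $\alpha=\beta\sim\sqrt k$ and $S_2\to1/2$.

For both data sets and any fixed $s$, we have $\mathbb ER_2(\widehat\mu_{s\lambda})\to1/2$. Indeed, each point is sampled $\operatorname{Poisson}(sk)$ times, so almost all samples can be matched along the pairs $v_iw_i$ and $v_i'w_i'$. Thus the subsampled LP bound cannot determine the entropic risk to within a range narrower than a factor $2$.

### 4.4. The sample size in Theorem 3.3

Take $q=\lceil\lambda\rceil$ disjoint valid pairs with uniform weights. Then $a_v^*(1+a_v^*)=\lambda/(2q)\ge1/4$, so $a_v^*\ge1/5$ and $S_2(\mu)\ge1/25$. Bounding the smaller of two sample counts by their product gives
$$\mathbb ES_2(\widehat\mu_t)\le\mathbb ER_2(\widehat\mu_t)\le \frac{t}{4\lambda}.$$
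So this estimator does need $t$ of order at least $\lambda$.

## 5. Conclusion and future works

At fixed $\eta$, the stratified entropic problem involves about $1/\eta$ classes at a time and resolves about $e^{1/\eta}$ data points. This is why it can be solved without truncation in time nearly linear in $N$. It also means that $\eta$ must decrease if the bound is to keep improving as more data are added.

Three questions remain. We do not know whether the constant $1/3$ in Theorem 3.2 can be replaced by $1$. Our variance estimates use the monotonicity in (2.2), and we have not extended them to finite transport costs. Finally, we have not optimized the constants in Algorithm 2 or tested it numerically.

## Appendix A

### A.1. Auxiliary estimates

We use the Loomis–Whitney inequality [LW49]. If $k\ge2$ and $T\subseteq V^k$ has projections $T^{(1)},\dots,T^{(k)}$, each omitting one coordinate, then
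$$a^{\otimes k}(T)^{k-1}\le\prod_{i=1}^ka^{\otimes(k-1)}(T^{(i)}).$$
The version for weights $a\ge0$ follows from the counting version by replicating points, scaling and continuity.

**Lemma A.1.** *Let $\Gamma$ be a nonempty family of subsets of $V$ that is closed under taking subsets. Put $z_k=\sum_{C\in\Gamma,\,|C|=k}a^C$ and $z=\sum_{k\ge0}z_k$.*

1. *The numbers $b_k=(k!\,z_k)^{1/k}$, $k\ge1$, are nonincreasing.*
2. *The law $(z_k/z)_{k\ge0}$ is stochastically dominated by $\operatorname{Poisson}(\log z)$.*
3. *We have $\sum_kkz_k\le z\log z$ and $z_1\ge\log z$.*

Part 1 is a familiar inequality of Kruskal–Katona type.

*Proof.* Let $T_k$ be the set of ordered $k$-tuples of distinct points that form a member of $\Gamma$. Then $a^{\otimes k}(T_k)=b_k^k$, and every projection of $T_k$ lies in $T_{k-1}$. Loomis–Whitney gives $b_k\le b_{k-1}$.

The difference between the two laws in part 2 is zero at $k=0$. For $k\ge1$ it equals
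$$\frac{b_k^k-(\log z)^k}{k!\,z}.$$
By part 1, this sequence is first nonnegative and then nonpositive. Its sum is zero, so all its tail sums are nonpositive. This proves part 2.

Comparing means gives the first inequality in part 3. The second follows from $z\le\sum_kb_1^k/k!=e^{z_1}$. ∎

For nonnegative vectors let $D(\sigma\|\pi)=\sum_A\big(\sigma_A\log(\sigma_A/\pi_A)-\sigma_A+\pi_A\big)$. Each summand is at least $(\sqrt{\sigma_A}-\sqrt{\pi_A})^2$. By Cauchy–Schwarz,
$$\|\sigma-\pi\|_1^2\le2(\|\sigma\|+\|\pi\|)\,D(\sigma\|\pi).\tag{A.1}$$
For positive $a,a'$ with $\pi=\pi(a)$ and $\pi'=\pi(a')$, the symmetrized divergence $J=D(\pi\|\pi')+D(\pi'\|\pi)$ satisfies
$$J=\sum_A(\pi_A-\pi'_A)\log\frac{\pi_A}{\pi'_A}=\sum_v(P_v\pi-P_v\pi')\log\frac{a_v}{a'_v}.\tag{A.2}$$

**Lemma A.2.** *For every $\sigma\in[0,\infty)^{\mathcal I_L}$ and every $\nu\ge0$,*
$$R_L(\nu)\ge\mathcal R(\sigma)-\sum_v(P_v\sigma-\nu_v)_+ .$$

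*Proof.* For each $v$ in turn, move a total mass $(P_v\sigma-\nu_v)_+$ from sets $A\ni v$ to the sets $A\setminus\{v\}$, discarding empty sets. This leaves the other marginals unchanged and lowers $\mathcal R$ by at most the mass moved. Then fill the deficient marginals with singletons, which does not change $\mathcal R$. ∎

### A.2. Proof of Theorem 3.1

Apply Lemma A.1 to $\Gamma=\mathcal I_L\cup\{\emptyset\}$ and $a=a^*$. The share of order $k$ and the corresponding Poisson probability are
$$p_k=\frac{kz_k}\lambda=\frac{b_k^k}{(k-1)!\,\lambda},\qquad \mathbb P(\operatorname{Poisson}(\omega)=k-1)=\frac{\omega^k}{(k-1)!\,\lambda}.$$
Both sum to $1$ over $k\ge1$. Since $b_k$ is nonincreasing, their difference is first nonnegative and then nonpositive. This proves (3.1).

For sharpness, let $L=K$ and place $K$ equally weighted points with distinct labels at one location. Then $a^*_v=\alpha$, where $K\alpha(1+\alpha)^{K-1}=\lambda$. Hence $K\alpha\to\omega$ as $K\to\infty$. The share $p_k$ is the probability that a $\operatorname{Binomial}(K-1,\alpha/(1+\alpha))$ variable equals $k-1$, and this law converges to $\operatorname{Poisson}(\omega)$.

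For (3.2), write $\pi=\pi^K$. Since $\log(\lambda\pi_A)$ is a sum over the points of $A$, every plan $\sigma$ for $\mu$ satisfies
$$F(\sigma)-F(\pi)=\eta D(\sigma\|\pi).$$
So $\pi^L$ minimizes $D(\cdot\|\pi)$ among plans supported on $\mathcal I_L$.

Form a competitor from $\pi$ by deleting all sets with more than $L$ points and adding $r_v=\sum_{A\ni v,\,|A|>L}\pi_A$ to the singleton $\{v\}$. By (3.1), $\sum_vr_v\le\tau_L$. By (2.3), $\pi_{\{v\}}+r_v\le\mu_v\le e^\ell\pi_{\{v\}}$. Therefore
$$D(\pi^L\|\pi)\le\sum_{|A|>L}\pi_A+\sum_v\int_0^{r_v}\log\Big(1+\frac r{\pi_{\{v\}}}\Big)dr\le(1+\ell)\tau_L .$$
Both plans have mass at most $1$, so (A.1) gives the second inequality in (3.2). The first follows from $S_L=1-\|\pi^L\|$. ∎

### A.3. Proofs of Theorems 3.2 and 3.3

Let $t=s\lambda$ with $s\ge1$. In this subsection $a=a^*$, and $Z_B$ without an argument means $Z_B(a^*)$. The counts $t\,\widehat\mu_t(v)$ are independent $\operatorname{Poisson}(t\mu_v)$ variables.

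Transfer the optimal scaling to the sample by setting
$$\widetilde a_v=\lambda\,\widehat\mu_t(v)\,u_v,\qquad\widetilde\pi=\pi(\widetilde a),\qquad c_v=u_vZ_v(\widetilde a).$$
The $\widetilde a_v$ are independent, with mean $a_v$ and variance $a_vu_v/s$. By multilinearity, $\mathbb E\widetilde\pi=\pi^L$ and $\mathbb Ec_v=1$. Also $P_v\widetilde\pi=\widehat\mu_t(v)c_v$, and $c_v$ is independent of $\widehat\mu_t(v)$.

**Lemma A.3.** *For every $B\in\mathcal I_L\cup\{\emptyset\}$,*
$$\operatorname{Var}Z_B(\widetilde a)\le\frac{(Z_B-1)(1+\log Z_B)}s.$$
*In particular,*
$$\operatorname{Var}c_v\le\frac{u_v(1-u_v)(1+\log Z_v)}s,\qquad\operatorname{Var}\|\widetilde\pi\|\le\frac{1+\ell}t.\tag{A.3}$$

*Proof.* The Taylor expansion
$$Z_B(\widetilde a)=\sum_{C\in\operatorname{lk}(B)}Z_{B\cup C}\prod_{w\in C}(\widetilde a_w-a_w)$$
has orthogonal terms. Hence
$$\operatorname{Var}Z_B(\widetilde a)=\sum_{\emptyset\ne C\in\operatorname{lk}(B)}Z_{B\cup C}^2\prod_{w\in C}\frac{a_wu_w}s .$$
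For $w\in C$, (2.2) and (2.3) give $u_wZ_{B\cup C}\le1$. So a term with $C=\{w\}$ is at most $a_wZ_{B\cup\{w\}}/s$, and a term with $|C|\ge2$ is at most $a^C/s$.

Apply Lemma A.1 to $\Gamma=\operatorname{lk}(B)$. Summing over $\{w\}\in\Gamma$ and $C\in\Gamma$ respectively,
$$\sum_wa_wZ_{B\cup\{w\}}=\sum_kkz_k\le Z_B\log Z_B,\qquad\sum_{|C|\ge2}a^C=Z_B-1-z_1\le Z_B-1-\log Z_B .$$
Adding these proves the bound. Taking $B=\{v\}$ and $B=\emptyset$ gives (A.3). ∎

*Proof of Theorem 3.2.* By (2.3),
$$\sum_v\mu_v(1-u_v)=\sum_{|A|\ge2}|A|\pi^L_A\le2S_L(\mu).\tag{A.4}$$

*Lower bound.* Let $\sigma$ be $\widetilde\pi$ with its singletons removed. Then $\mathcal R(\sigma)=\mathcal R(\widetilde\pi)$ and $P_v\sigma=\widehat\mu_t(v)(c_v-u_v)$. Lemma A.2 gives
$$\mathbb ER_L(\widehat\mu_t)\ge S_L(\mu)-\sum_v\mu_v\,\mathbb E(c_v-1-u_v)_+ .\tag{A.5}$$
Since $2y_+=|y|+y$ and $\mathbb Ec_v=1$,
$$2\,\mathbb E(c_v-1-u_v)_+\le\sqrt{\operatorname{Var}c_v+u_v^2}-u_v .$$

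Put $\rho=(4+3\log s)/(6s)$ and $r=4/(9s)$. Then $r\le s\rho^2$, and
$$r+\log(1/r)\le\tfrac49+\log\tfrac94+\log s\le\tfrac43+\log s=2s\rho .$$
The inequality $1+\log(rZ_v)\le rZ_v$ now yields
$$1+\log Z_v\le s\rho^2(Z_v-1)+2s\rho.$$
Inserting this in (A.3) and using $u_v(Z_v-1)=1-u_v$, we obtain
$$\operatorname{Var}c_v+u_v^2\le\big(u_v+\rho(1-u_v)\big)^2 .$$
Thus $\mathbb E(c_v-1-u_v)_+\le\rho(1-u_v)/2$. By (A.4) and (A.5), $\mathbb ER_L(\widehat\mu_t)\ge(1-\rho)S_L(\mu)$.

*Upper bound.* We use the deletion method. Mark each sample located at $v$ independently with probability $u_v$. The marked counts are independent $\operatorname{Poisson}(sa_v)$ variables. Delete all unmarked samples. Also delete one member of each pair of marked samples that forms a two-point set in $\mathcal I_L$.

No set in $\mathcal I_L$ contains two distinct surviving locations. So every plan for $\widehat\mu_t$ has mass at least the number of survivors divided by $t$. Equivalently, $tR_L(\widehat\mu_t)$ is at most the number of deleted samples. Taking expectations and using (A.4),
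$$\mathbb ER_L(\widehat\mu_t)\le\sum_v\mu_v(1-u_v)+s\sum_{|A|=2}\pi_A^L\le(2+s)S_L(\mu).\qquad∎$$

*Proof of Theorem 3.3.* As in [RS22], we test the empirical problem with the population potentials. Here the required strong convexity comes from the singletons.

Let $m=\|\widehat\mu_t\|$, and let $\widehat\pi=\pi(\widehat a)$ be the entropic plan for $\widehat\mu_t$. All sums below are restricted to the support of $\widehat\mu_t$. Put $h_v=\log(\widetilde a_v/\widehat a_v)$. By (2.3) for $\widehat\mu_t$ and the bound $u_v\le1$,
$$h_v\le\log(1+\lambda m)\le\ell+m .$$

Let $J$ be the symmetrized divergence of $\widetilde\pi$ and $\widehat\pi$. Every term of the first sum in (A.2) is nonnegative. Keeping only the singletons, and using $h(1-e^{-h})\ge h^2/(1+h_+)$, gives
$$J\ge\frac1{1+\ell+m}\sum_v\widehat\mu_t(v)u_vh_v^2 .$$
The second sum in (A.2) gives $J=\sum_v\widehat\mu_t(v)(c_v-1)h_v$. By Cauchy–Schwarz,
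$$J\le(1+\ell+m)\,Q,\qquad Q=\sum_v\widehat\mu_t(v)\frac{(c_v-1)^2}{u_v}.$$

By (A.3), $\mathbb EQ\le(1+\ell)/s$ and $\mathbb E\|\widetilde\pi\|^2\le3$. Also $\mathbb Em^2=1+1/t\le2$ and $\|\widehat\pi\|\le m$. By (A.1) and two more applications of Cauchy–Schwarz,
$$\big(\mathbb E\|\widetilde\pi-\widehat\pi\|_1\big)^2\le2\,\mathbb E\big[(\|\widetilde\pi\|+m)(1+\ell+m)\big]\,\mathbb EQ\le2(\sqrt3+\sqrt2)(1+\ell+\sqrt2)\frac{1+\ell}s .$$
Since $\sqrt2\le1+\ell$, the right side is at most $16(1+\ell)^2/s$. Finally,
$$S_L(\widehat\mu_t)-S_L(\mu)=(m-1)+(\|\pi^L\|-\|\widetilde\pi\|)+(\|\widetilde\pi\|-\|\widehat\pi\|).$$
The expected absolute values of the three terms are at most $t^{-1/2}$, $\sqrt{(1+\ell)/t}$ and $4(1+\ell)/\sqrt s$. Their sum is at most $6(1+\ell)/\sqrt s$. ∎

### A.4. Analysis of Algorithm 2

Now let $a_v=\lambda\mu_ve^{\theta_v}$, $\pi=\pi(a)$ and $c_v=e^{\theta_v}Z_v(a)$, so that $P_v\pi=\mu_vc_v$.

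**Lemma A.4.** *If $Z(a)\le e^{2\ell}$ and $\|h\|_\infty\le\gamma$, then*
$$G(\theta+h)-G(\theta)\le\sum_v\mu_v\big((c_v-1)h_v+\kappa c_vh_v^2\big).$$

*Proof.* We decouple the coordinates by Jensen's inequality, as in improved iterative scaling [DDL97], and then apply Taylor's theorem:
$$e^{\sum_{v\in A}h_v}-1\le\frac1{|A|}\sum_{v\in A}\big(e^{|A|h_v}-1\big)\le\sum_{v\in A}\Big(h_v+\tfrac12h_v^2\,|A|e^{\gamma|A|}\Big).$$
It therefore suffices to show that $|A|e^{\gamma|A|}$ has mean at most $2\kappa$ when $A\ni v$ is drawn with probability proportional to $\pi_A$.

If $\kappa=L$, then $|A|e^{\gamma|A|}\le Le^{1/4}\le2\kappa$.

If $\kappa=\Lambda$, apply Lemma A.1 to $\operatorname{lk}(\{v\})$. It shows that $|A|-1$ is dominated by $\operatorname{Poisson}(2\ell)$. Put $r=e^\gamma$. Since $\gamma\le1/8$, we have $r-1\le8\gamma/7$. So the mean is at most
$$r(1+2\ell r)e^{2\ell(r-1)}\le\Lambda\,e^{1/4+2/7}\le2\Lambda.\qquad∎$$

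**Lemma A.5.** *Suppose that a round starts with $\theta\in[-2\ell,0]^V$ and $G(\theta)\le1+\ell$. Then $Z(a)\le1+\lambda(1+\ell)\le e^{2\ell}$. If the estimates in this round are accurate, then one of the following holds, where $E=E(a)$.*

1. *The algorithm stops and $E\le\delta$.*
2. *The algorithm continues and $E>\delta/2$. The new iterate lies in $[-2\ell,0]^V$, and $G$ decreases by at least $\frac\gamma8\min\{E,1\}^2$.*

*Proof.* Since $\theta\le0$, we have $(Z(a)-1)/\lambda\le G(\theta)\le1+\ell$. Together with $\ell\le\lambda$, this gives the bounds on $Z(a)$. In particular, the projection in Step 1 preserves accuracy.

Put $\xi=\delta/10$. The quantity tested in Step 2 differs from $E$ by at most $\xi\sum_v\mu_vc_v\le\xi(1+E)$. So stopping implies $E\le\delta$, and $E\le\delta/2$ forces a stop.

Suppose the algorithm continues. The increment of $\theta_v$ equals $-\gamma\tanh\big((\theta_v+\log\widehat Z_v)/2\big)$. Hence the new value lies between $\theta_v$ and $-\log\widehat Z_v$, both of which are in $[-2\ell,0]$.

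Put $y_v=(1-c_v)/(1+c_v)$, and define $\widehat y_v$ from $\widehat c_v$ in the same way. Then
$$|\widehat y_v-y_v|\le\frac{2\xi c_v}{0.9(1+c_v)^2}\le\xi .$$
Let $M=\sum_v\mu_v(1+c_v)\le2+E$. Lemma A.4 with $h=\gamma\widehat y$ shows that $G$ decreases by at least
$$\gamma\sum_v\mu_v(1+c_v)\big(y_v\widehat y_v-\tfrac12\widehat y_v^2\big)\ge\frac\gamma2\sum_v\mu_v(1+c_v)(y_v^2-\xi^2)\ge\frac\gamma2\Big(\frac{E^2}M-M\xi^2\Big).$$
The last step is Cauchy–Schwarz, since $E=\sum_v\mu_v(1+c_v)|y_v|$. From $E>\delta/2$ we get $E/M\ge2\xi$. So the decrease is at least
$$\frac{3\gamma}8\cdot\frac{E^2}{2+E}\ge\frac\gamma8\min\{E,1\}^2.\qquad∎$$

*Proof of Theorem 3.4.* Initially $\sum_va_v=\lambda/(1+\lambda)\le\ell$. Hence $Z(a)\le e^\ell$ and $G(\theta)\le1+\ell$. By induction, Lemma A.5 applies in every round.

We count rounds by the two-phase argument of [DGK18], which is also used in [GJKW24]. Let $d=G(\theta)-G(\theta^*)$. Convexity gives $d\le E\|\theta-\theta^*\|_\infty\le2\ell E$. Since $G(\theta^*)\ge0$, we also have $d\le1+\ell$. Thus $\min\{E,1\}\ge d/\Lambda$, and each update lowers $d$ by at least
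$$\frac\gamma8\max\Big\{\frac d\Lambda,\frac\delta2\Big\}^2 .$$
By the first term, $1/d$ grows by at least $\gamma/(8\Lambda^2)$ per update. So $d\le\Lambda\delta/2$ after $\lceil16\Lambda/(\gamma\delta)\rceil$ updates. By the second term, at most $16\Lambda/(\gamma\delta)$ further updates occur. This gives the bound on the number of rounds.

At the output, $\|\pi\|\le1+E\le2$, and (A.2) gives $D(\pi\|\pi^L)\le2\ell\delta$. By (A.1),
$$\|\pi-\pi^L\|_1\le\sqrt{12\ell\delta}.$$
Since $Z(a)/\lambda\le3$, we have $|\widehat S-(1-\|\pi\|)|\le0.3\,\delta$. Hence
$$|\widehat S-S_L(\mu)|\le\sqrt{12\ell\delta}+0.3\,\delta\le4\sqrt{\ell\delta}.$$
Finally, Lemma A.2 gives
$$R_L(\mu)\ge\sum_v\min\{P_v\pi,\mu_v\}-\|\pi\|\ge1-\delta-\|\pi\|\ge\widehat S-2\delta.\qquad∎$$

### A.5. Analysis of Algorithm 1

**Lemma A.6.** *For every $a\ge0$, the output of Algorithm 1 satisfies*
$$\mathbb EU=Z,\qquad\operatorname{Var}U\le Z^2\log Z,\qquad\mathbb EU_v=Z_v,\qquad\operatorname{Var}U_v\le Z_v^2\log Z_v .$$

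*Proof.* The counter $U_v$ counts the nodes whose labels lie in $\operatorname{lk}(\{v\})$. This family is closed under taking subsets, so these nodes form a subtree containing the root. The subtree is distributed as the same branching process run on $\operatorname{lk}(\{v\})$. It therefore suffices to study the total size of the process on a family $\Gamma$ as in Lemma A.1.

Count a node among its own descendants. Let $C$ be disjoint from $B$, with $B\cup C\in\Gamma$. The points of $C$ can be added to $B$ in any order. So a node labeled $B$ has on average
$$\frac{|B|!\,|C|!}{(|B|+|C|)!}\,a^C\le a^C$$
descendants labeled $B\cup C$. Taking $B=\emptyset$ shows that the expected number of nodes labeled $C$ is $a^C$. Hence the expected size of the tree is $z$.

Let $\phi_B$ and $\psi_B$ be the mean and variance of the number of descendants of a node labeled $B$. The inequality above gives $\phi_B\le z$. The variance formula for compound Poisson sums gives
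$$\psi_B=\sum_{w\notin B:\ B\cup\{w\}\in\Gamma}\frac{a_w}{|B|+1}\big(\psi_{B\cup\{w\}}+\phi_{B\cup\{w\}}^2\big).$$
Iterating this finite recursion from the root,
$$\psi_\emptyset=\sum_{B\ne\emptyset}a^B\phi_B^2\le z\sum_{B\ne\emptyset}a^B\phi_B .$$
The last sum is the expected number of pairs formed by a node other than the root and one of its descendants. A node labeled $C$ is the descendant in exactly $|C|$ such pairs. So the sum equals $\sum_C|C|a^C$, which is at most $z\log z$ by Lemma A.1. ∎

*Proof of Theorem 3.5.* Let $T=\lceil2+128\Lambda^2/\delta\rceil$, and let $k$ be the smallest odd integer with $k\ge8\log(20(N+1)T)$. In each round, take every estimate to be the median of $k$ averages, each over $n=\lceil800\ell/\delta^2\rceil$ fresh runs of Algorithm 1. The same runs serve all $N+1$ estimates.

Call a round *regular* if all estimates in earlier rounds were accurate. By Lemma A.5 and the proof of Theorem 3.4, there are at most $T$ regular rounds. In each of them $Z(a)\le1+\lambda(1+\ell)\le e^{2\ell}$.

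Condition on the history before a regular round. By Lemma A.6 and Chebyshev's inequality, each average is inaccurate with probability at most $1/4$. By Hoeffding's inequality, each median is inaccurate with probability at most $e^{-k/8}$. A union bound shows that all estimates in all rounds are accurate with probability at least $19/20$.

The expected number of nodes generated in regular rounds is at most $Tkn(1+\lambda(1+\ell))$. By Markov's inequality, the actual number is at most $20$ times this with probability at least $19/20$. Each node costs $O(N)$ operations, which gives the stated total. ∎

*Proof of Corollary 3.7.* Draw $\widehat\mu_t$ with $t$ a sufficiently large constant multiple of $\lambda\Lambda^2/\zeta^2$, and let $m=\|\widehat\mu_t\|$. By Theorem 3.3 and the inequalities of Markov and Chebyshev, with probability at least $9/10$ both
$$|S_K(\widehat\mu_t)-S_K(\mu)|\le\zeta/2\qquad\text{and}\qquad m\in[1/2,2]$$
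hold. In that case the support of $\widehat\mu_t$ has at most $2t$ points.

The equations $a_vZ_v(a)=\lambda\widehat\mu_t(v)$ are unchanged if $(\widehat\mu_t,\lambda)$ is replaced by $(\widehat\mu_t/m,\,m\lambda)$. This replacement divides the entropic plan by $m$, and $m\lambda>1$. Apply Theorem 3.5 to the normalized problem with $\delta$ a sufficiently small constant multiple of $\zeta^2/\Lambda$, and multiply the result by $m$. ∎

### A.6. Proof of Theorem 3.6

Let $q=\lceil\lambda\rceil\le2\lambda$ and $n=N-q\ge N/2$. Class 1 has $n$ points of mass $1/(2n)$, and class 2 has $q$ points of mass $1/(2q)$. Independently, each point of class 1 is isolated with probability $1/2$. Otherwise it forms a valid pair with exactly one point of class 2, chosen uniformly. Section 4.2 realizes every such instance.

Fix the random bits of the algorithm. It makes at most $N\lambda/48\le nq/24$ tests, and only tests of pairs from opposite classes are informative. We show that its success probability on the random instance tends to $0$ as $N\to\infty$, uniformly in $\lambda$ and in the algorithm. Averaging over the random bits then proves the theorem.

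Call a point $w$ of class 2 *heavy* if $a_w\ge1/32$. Suppose that $E(a)\le10^{-4}$. Then the sum of $a_v$ over class 1 is at most $\lambda(1/2+10^{-4})\le q$. So the sum of $Z_w(a)$ over class 2 is at most $2q$. The points of class 2 that are not heavy therefore have total marginal at most $2q/(32\lambda)\le1/8$. Their $\mu$-mass must then be less than $1/4$. Thus a successful output has at least $q/2$ heavy points.

Call a point of class 1 *unresolved* if it appears in at most $q/4$ informative tests, all with negative answers. At most $n/6$ points of class 1 appear in more than $q/4$ such tests. With probability tending to $1$, at least $n/3$ of them are isolated. In that case at least $n/6$ are unresolved.

It remains to consider transcripts with at least $q/2$ heavy points and at least $n/6$ unresolved points. Condition on such a transcript, which fixes $a$. The conditioning is a product event, so the choices made by the points of class 1 remain independent.

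An unresolved point $v$ is isolated with conditional probability at least $1/2$. At least $q/4$ heavy points were not tested with it, so it has a heavy partner with conditional probability at least $1/8$. Put $y=a_v/(\lambda\mu_v)$. Its marginal is $y\mu_v$ in the first case, and at least $\frac{33}{32}y\mu_v$ in the second. If $y\le64/65$, the first case gives an error of at least $\mu_v/65$. Otherwise the second case does.

So each unresolved point independently has error at least $1/(130n)$ with probability at least $1/8$. The expected number of such errors is at least $n/48$. By Chebyshev's inequality, there are at least $n/50$ with probability tending to $1$. Then $E(a)\ge1/6500>10^{-4}$. ∎
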